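# Data-driven bandwidths for the kernel estimator of the regression error density: the exact price of using estimated residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=m(X)+\varepsilon$, with $\varepsilon$ independent of a $d$-dimensional covariate $X$, the error density can be estimated by smoothing Nadaraya–Watson residuals. This takes two bandwidths. We ask whether they can be chosen from the data so that the integrated squared error is asymptotically that of the best pair, as in Stone's theorem for observed errors. Uniformly over regression functions and design densities with two bounded derivatives, this is possible if and only if $d\le 11$. For $d\ge12$, the smallest attainable ratio of the two losses is exactly the golden ratio. If the residuals are centered, it is a universal constant close to $1.057$. Least squares cross-validation generally misses the best rate when $d\ge2$. After centering, its worst asymptotic ratio is about $1.131$.

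## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. observations from the model
$$Y=m(X)+\varepsilon,$$
where $X\in\mathbb R^d$ and $\varepsilon$ is independent of $X$, with mean zero, variance $\sigma^2$ and density $f$. Samb (2011) estimates $f$ in two steps. Leave-one-out kernel residuals are computed with a bandwidth $b_0$ and then smoothed with a bandwidth $b_1$. That paper obtains orders of magnitude for $b_0$ and $b_1$ by minimizing an upper bound. In its simulations, $b_1$ is computed from the true errors, and $b_0$ contains a free constant to which the trivariate results are sensitive.

With observed errors, the choice of bandwidth costs nothing to first order. The cross-validation rule of Rudemo (1982) and Bowman (1984) has asymptotically the same integrated squared error as the best bandwidth (Hall, 1983; Stone, 1984). Härdle and Marron (1985) prove the analogue for regression. We ask whether any rule has this property for the pair $(b_0,b_1)$ and, if none does, how much must be lost. The difficulty is that no sample from $f$ is available for validation.

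For a univariate covariate, Efromovich (2005) constructs an adaptive series estimator of $f$ with the sharp minimax risk of the direct problem. Plancade (2009) obtains adaptive pointwise rates by model selection. Györfi and Walk (2013) show that residuals from a partitioning estimate do not affect the rate of the kernel estimator when $d\le3$. Zhang, King and Shang (2014) choose both bandwidths by a Bayesian sampling algorithm. To our knowledge, neither an optimality theorem nor a lower bound is available for the selection of the pair.

We call the worst asymptotic ratio between the loss of a rule and the loss of the best pair the *price* of the rule. When $m$ and the design density have two bounded derivatives, we obtain the following prices.

| | $2\le d\le5$ | $7\le d\le 11$ | $d\ge12$ |
|---|---|---|---|
| Best rule | $1$ | $1$ | $(1+\sqrt5)/2$ |
| Best rule, centered residuals | $1$ | $1$ | $\approx1.057$ |
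| Cross-validation | $\infty$ | $\infty$ | $\infty$ |
| Cross-validation, centered residuals | $1$ | $\approx1.131$ | $\approx1.131$ |

The best rules also have price $1$ for $d=1$ and $d=6$. The constants do not depend on the kernels. For Hölder smoothness $\alpha\le2$, the two transitions occur at $d=3\alpha$ and $d=6\alpha$.

The reason is as follows. The regression error blurs $f$ just as the second-step kernel does, so the best bandwidths depend on the variance $v$ of that error. The residuals reveal only $\sigma^2+v$. A price of $1$ requires knowing $\sigma^2$ to within $o(n^{-2/5})$. When this is impossible, a rule must guard against an unknown additive constant in $v$, and the best prices are the values of two deterministic minimax problems.

Several tools are borrowed. Splitting the cross-validation criterion by frequency goes back to Chiu (1991). Our variance estimator is of the covariate-matched type of Müller, Schick and Wefelmeyer (2003), with a twicing kernel as in Newey, Hsieh and Robins (2004). The threshold $d=6\alpha$ reflects the rate $n^{-4\alpha/(4\alpha+d)}$ for variance estimation; see Robins et al. (2008) and Shen et al. (2020), and, for rougher designs, Aronow and Lopatto (2026) and Dobriban et al. (2026). Our lower bounds trade error variance for an oscillating regression function, as in Wang et al. (2008) and Shen et al. (2020), and use the second moment method of Ingster and Suslina (2003).

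Section 2 defines the estimators and the rules. Sections 3 and 4 contain the assumptions and the results. Section 5 treats two examples and Section 6 concludes. Proofs are in Section 7 and Appendix A.

## 2 Construction of the estimators and notations

The covariate has density $g$ on $[0,1]^d$. Fix $\delta\in(0,1/2)$ and put $\mathcal X_0=[\delta,1-\delta]^d$, $I=\{i:X_i\in\mathcal X_0\}$ and $N=\#I$. We write $\operatorname{ave}$ for an average over $I$, and $R(u)=\int u^2$. The leave-one-out residuals are
$$\hat\varepsilon_i=Y_i-\sum_{j}w_{ij}Y_j,\qquad w_{ij}=\frac{K_0((X_j-X_i)/b_0)}{\sum_{l\ne i}K_0((X_l-X_i)/b_0)}\ \ (j\ne i),\qquad w_{ii}=0 .$$
Let $\bar e=\bar e(b_0)$ and $s^2=s^2(b_0)$ be their mean and variance over $I$. For $b=(b_0,b_1)$, the estimator of Samb (2011) and its centered version are
$$\hat f_n(e)=\frac1{Nb_1}\sum_{i\in I}K_1\Big(\frac{\hat\varepsilon_i-e}{b_1}\Big),\qquad \hat f_n^\circ(e)=\hat f_n(e+\bar e).$$
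Their losses are $\mathrm{ISE}(b)=R(\hat f_n-f)$ and $\mathrm{ISE}^\circ(b)=R(\hat f^\circ_n-f)$.

A *rule* is a sequence of statistics $\hat b$ with values in the set $\mathcal H_n$ of Section 3. Put
$$\Lambda(b)=\frac{\mathrm{ISE}(b)}{\inf_{\mathcal H_n}\mathrm{ISE}},\qquad \Lambda^\circ(b)=\frac{\mathrm{ISE}^\circ(b)}{\inf_{\mathcal H_n}\mathrm{ISE}^\circ}.$$
With $\mathcal P$ the class of models in Section 3, the *price* of $\hat b$ for $\hat f_n$ is
$$\inf\Big\{\rho:\ \sup_{P\in\mathcal P}P\big(\Lambda(\hat b)>\rho\big)\to0\Big\}.$$
The price for $\hat f_n^\circ$ is defined with $\Lambda^\circ$.

Least squares cross-validation takes a minimizer $\hat b^{cv}$ over $\mathcal H_n$ of
$$\mathrm{CV}(b)=R(\hat f_n)-\frac{2}{N^2b_1}\sum_{i\ne j\in I}K_1\Big(\frac{\hat\varepsilon_i-\hat\varepsilon_j}{b_1}\Big).$$
Centering does not change this criterion.

We also use plug-in criteria. Let $\mu=\int u^2K_1(u)\,du$. With the largest admissible $b_0$, put
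$$\hat R_r=\frac1{2\pi}\int_{|t|\le\ln n}t^{2r}\big|\operatorname{ave}e^{\mathrm it\hat\varepsilon_j}\big|^2dt,\qquad r=1,2.$$
For a weight $\nu$ and a substitute $\varsigma$ for $\sigma^2$, define
$$\hat A(b;\nu,\varsigma)=\hat R_1\bar e(b_0)^2+\frac{R(K_1)}{Nb_1}+\frac\nu4\hat R_2\big(\mu b_1^2+s^2(b_0)-\varsigma\big)^2. \tag{2.1}$$

Finally, fix a nonzero $C^\infty$ function $\chi$ supported in $\mathcal X_0$. Let $W=2K_0-K_0*K_0$, $W_h=h^{-d}W(\cdot/h)$ and $h=n^{-6/(5d)}\ln n$, and set
$$\hat\sigma^2=\frac{\sum_{i\ne j}\chi(X_i)\chi(X_j)W_h(X_i-X_j)(Y_i-Y_j)^2}{2\sum_{i\ne j}\chi(X_i)\chi(X_j)W_h(X_i-X_j)}.$$
If a denominator vanishes or a minimizer does not exist, any convention may be used. These events have probability tending to zero.

## 3 Assumptions

Fix $\alpha\in(0,2]$ and $L\ge10$. Let $\|\cdot\|_\alpha$ be the Hölder norm on $[0,1]^d$. For $\alpha=2$ it bounds the function, its gradient and the Lipschitz constant of the gradient.

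**(A₁)** $\|m\|_\alpha\le L$, $\|g\|_\alpha\le L$ and $g\ge1/L$.

**(A₂)** The error is centered and independent of $X$, and $\mathbb E\varepsilon^4\le L$. Its characteristic function satisfies $|\varphi(t)|\le L(1+|t|)^{-3}$.

**(A₃)** $K_0$ is a bounded symmetric probability density supported in $[-1/2,1/2]^d$. $K_1$ is a continuous symmetric probability density with $\mu<\infty$. Its Fourier transform $\kappa$ satisfies $|\kappa(t)|+|\kappa'(t)|\le C(1+|t|)^{-3}$.

**(A₄)** $\mathcal H_n=\mathcal B_n\times(0,1/\ln n]$, where, for a fixed $\eta\in(0,1/(d+4))$,
$$\mathcal B_n=\{b_0=e^{-j/\ln n}:\ j\in\mathbb N,\ n^\eta\le nb_0^d\le n^{1-\eta}\}.$$

The class $\mathcal P$ consists of all models satisfying (A₁) and (A₂). The decay in (A₂) holds, for some $L$, when $f''$ has bounded variation. The laws $N(0,\sigma^2)$ with $1/2\le\sigma^2\le1$ satisfy (A₂). Since $|\varphi(t)|\ge1-\sigma^2t^2/2$, the quantities $\sigma^2$, $R(f')$ and $R(f'')$ are bounded away from $0$ and $\infty$ over $\mathcal P$.

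Assumption (A₃) allows the biweight and Gaussian kernels for $K_1$. In (A₄), the ratio of consecutive grid points tends to one. No condition links $b_0$ to $b_1$.

## 4 Main results

Assumptions (A₁)–(A₄) are in force throughout. Remainder terms are uniform in $b\in\mathcal H_n$. They are also uniform over $\mathcal P$, unless the model is said to be fixed.

### 4.1 The integrated squared error

Put $B_i=\sum_jw_{ij}(m(X_j)-m(X_i))$ and
$$\beta(b_0)=\operatorname{ave}B_i,\qquad v(b_0)=\operatorname{ave}\Big[(B_i-\beta)^2+\sigma^2\sum_jw_{ij}^2\Big].$$
Given the covariates, these are the mean and variance of the regression error at a random index of $I$.

**Theorem 4.1.** *We have $\mathrm{ISE}(b)=(1+o_P(1))A(b)$ and $\mathrm{ISE}^\circ(b)=(1+o_P(1))A^\circ(b)$, where*
$$A^\circ(b)=\frac{R(f'')}4\big(\mu b_1^2+v(b_0)\big)^2+\frac{R(K_1)}{Nb_1},\qquad A(b)=A^\circ(b)+R(f')\beta(b_0)^2 .$$

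This holds even when the regression error is much larger than $b_1$, where a Taylor expansion of $K_1$ is of no use.

For $v=0$, the best second-step bandwidth would be $h_n=\{R(K_1)/(\mu^2R(f'')N)\}^{1/5}$. In general,
$$A^\circ(b_0,\lambda h_n)=\frac{R(f'')\mu^2h_n^4}{4}\,F\Big(\lambda,\frac{v(b_0)}{\mu h_n^2}\Big),\qquad F(\lambda,\tau)=(\lambda^2+\tau)^2+\frac4\lambda. \tag{4.1}$$
Define $\Gamma(\lambda,\tau)=F(\lambda,\tau)/\min_{x>0}F(x,\tau)$ and
$$\rho_{cv}=\sup_{\tau\ge0}\Gamma(1,\tau),\qquad \rho_*=\min_{\lambda>0}\sup_{\tau\ge0}\Gamma(\lambda,\tau).$$
Let $\lambda_*$ attain the last minimum. The convex function $F(\cdot,\tau)$ is minimized at the root $x\in(0,1]$ of $x^3(x^2+\tau)=1$, which varies with $\tau$. Hence $\lambda_*\le1$, $\rho_*>1$, and
$$\sup_{\tau\ge0}\Gamma(\lambda,\tau)=\max_{0\le x\le1}\frac{(1+\lambda^2x^3-x^5)^2+4x^6/\lambda}{1+4x^5}.$$
Numerically, $\rho_{cv}\approx1.131$, $\rho_*\approx1.057$ and $\lambda_*\approx0.833$. The proofs do not use these decimal values.

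### 4.2 Cross-validation

Let $v_*=\min_{\mathcal B_n}v$ and $\tau_n=v_*/(\mu h_n^2)$.

**Theorem 4.2.** *For each fixed $\lambda\in(0,1]$,*
$$\Lambda^\circ(\hat b_0^{cv},\lambda\hat b_1^{cv})=\Gamma(\lambda,\tau_n)+o_P(1).$$
*The price of cross-validation for $\hat f_n^\circ$ is therefore at most $\rho_{cv}$. It equals $1$ if $d<3\alpha$, and $\rho_{cv}$ if $d>3\alpha$.*

The criterion is translation invariant, so it cannot detect $\beta$. Without centering this is costly. For $m,g\in C^2([0,1]^d)$, let
$$D(x)=\int\Big[\tfrac12z^\top\nabla^2m(x)z+\frac{(z^\top\nabla m(x))(z^\top\nabla g(x))}{g(x)}\Big]K_0(z)\,dz .$$
Let $\bar D$ and $V$ be the mean and variance of $D(X)$ given $X\in\mathcal X_0$, and put $U=\sigma^2R(K_0)\,\mathbb E[1/g(X)\mid X\in\mathcal X_0]$.

**Theorem 4.3.** *Fix a model with $m,g\in C^2([0,1]^d)$ and $V>0$. Then*
$$\hat b_0^{cv}=(1+o_P(1))\Big(\frac{dU}{4Vn}\Big)^{1/(d+4)}.$$

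1. *If $\bar D\ne0$, then $\mathrm{ISE}(\hat b^{cv})$ is of exact order $n^{-4/(d+4)}$ in probability. The ratio $\Lambda(\hat b^{cv})$ tends in probability to a constant larger than $1$ if $d=1$, and to infinity if $d\ge2$.*
2. *The ratio $\Lambda^\circ(\hat b^{cv})$ tends to $1$ in probability if and only if $d\neq6$.*

Thus cross-validation gives $\hat f_n$ the rate of $d$-dimensional regression, which the two-step construction was meant to avoid.

### 4.3 Optimal first-step and second-step bandwidths

Let $\gamma=(1+\sqrt5)/2$. The next theorem is our main result.

**Theorem 4.4.**

1. *Let $d<6\alpha$. A minimizer of $\hat A(\cdot\,;1,\hat\sigma^2)$ has price $1$ for $\hat f_n$. The same holds for $\hat f_n^\circ$ if the first term of (2.1) is deleted.*
2. *A minimizer of $\hat A(\cdot\,;\gamma,\min_{\mathcal B_n}s^2)$ has price at most $\gamma$ for $\hat f_n$. If $d\ge6\alpha$ and $d\geq 3$, no rule has a price smaller than $\gamma$.*
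3. *The rule $(\hat b_0^{cv},\lambda_*\hat b_1^{cv})$ has price at most $\rho_*$ for $\hat f_n^\circ$. If $d\ge6\alpha$, no rule has a price smaller than $\rho_*$.*

None of these rules uses $\alpha$ or $L$. The lower bounds hold even if the design is known to be uniform and the errors are known to be normal. In part 2, the condition $d\ge3$ follows from $d\ge6\alpha$ when $\alpha>1/3$.

The price is a uniform notion, whereas Stone's theorem concerns one model at a time. For rough regression functions, the weaker property fails as well.

**Theorem 4.5.** *Let $6\alpha\le d\le5$ and $\rho<\rho_*$. For every rule there is a fixed model in $\mathcal P$, with uniform design and normal errors, for which $P(\Lambda^\circ(\hat b)>\rho)$ does not tend to zero.*

## 5 Examples

We apply Theorem 4.3 to the two simulation models of Samb (2011). Both have uniform design, standard normal errors and biweight kernels.

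### 5.1 Univariate case

For $m(x)=1+\sin\pi x$, the function $D$ is proportional to $\sin\pi x$. As $\delta\to0$, the limit of $\Lambda(\hat b^{cv})$ tends to
$$1+\frac{8\pi^2}{15}\Big(\frac{3}{4\sqrt\pi\,(\pi^4-8\pi^2)}\Big)^{4/5}\approx1.26 .$$

### 5.2 Trivariate case

For $m(x)=1+x_1+x_2^2+\sin\pi x_3$, the function $D$ is proportional to $2-\pi^2\sin\pi x_3$, so $V>0$ and $\bar D\ne0$. The cross-validated $\hat f_n$ has loss of order $n^{-4/7}$. With the same bandwidths, $\hat f_n^\circ$ has loss of order $n^{-4/5}$ and is asymptotically optimal.

## 6 Conclusion

The two bandwidths can be selected without first-order loss exactly when $d<6\alpha$. A simple rule works in every dimension: center the residuals, cross-validate, and multiply the second bandwidth by $0.833$. Asymptotically it loses at most about $5.7\%$ against the best pair, for either estimator.

Our lower bounds concern bandwidth selection for these two estimators with nonnegative kernels, not arbitrary estimators of $f$. Two cases are not determined exactly: the price of cross-validation for $\hat f_n^\circ$ when $d=3\alpha$, and the best price for $\hat f_n$ when $6\alpha\le d\le2$. The proof below places the latter in $[\rho_*,\gamma]$.

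## 7 Proofs section

Write $k=nb_0^d$. Let $\mathbb E_n$ and $\operatorname{Var}_n$ be conditional on the covariates. Bounds on them are understood on the event of Lemma 7.1. The letters $C,c$ denote positive constants. Since $\#\mathcal B_n=O(\ln^2n)$, Markov's inequality gives
$$\max_{\mathcal B_n}\mathbb E_n|Z(b_0)|\le Cn^{-c}\quad\Longrightarrow\quad\max_{\mathcal B_n}|Z(b_0)|=o_P(1). \tag{7.1}$$

Put $\Delta_i=B_i-\beta+\sum_jw_{ij}\varepsilon_j$, so that $\hat\varepsilon_i+\beta=\varepsilon_i-\Delta_i$. Define
$$\hat\varphi(t)=\operatorname{ave}e^{\mathrm it(\varepsilon_j-\Delta_j)},\qquad\psi(t)=\operatorname{ave}\mathbb E_ne^{-\mathrm it\Delta_j},\qquad\zeta=\hat\varphi-\varphi\psi .$$
As $\Delta_j$ does not involve $\varepsilon_j$, we have $\mathbb E_n\zeta=0$.

Let $T=n^{2/11}$ and $\|u\|_T^2=(2\pi)^{-1}\int_{-T}^T|u|^2$. Then
$$T/n=o(n^{-4/5}),\qquad\int_{|t|>T}|\varphi|^2\le CT^{-5}=o(n^{-4/5}). \tag{7.2}$$
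Finally, put $a(b_1)=R(f'')\mu^2b_1^4/4+R(K_1)/(Nb_1)$. Since
$$A\ge A^\circ\ge a(b_1)\ge cn^{-4/5}, \tag{7.3}$$
an error $o_P(n^{-2/5})$ in the square root of any of these quantities is a relative error $o_P(1)$.

### Intermediate lemmas

**Lemma 7.1.** *On an event determined by the covariates, of probability tending to one, the following hold uniformly in $b_0\in\mathcal B_n$, $i\in I$ and $j\le n$.*

(a) *$N\sim nP(X\in\mathcal X_0)$, and at most $Ck$ covariates lie within sup-distance $b_0$ of $X_j$.*

(b) *For $j\ne i$,*
$$w_{ij}=(1+o(1))\frac{K_0((X_j-X_i)/b_0)}{kg(X_i)},\qquad \sum_lw_{il}^2=(1+o(1))\frac{R(K_0)}{kg(X_i)}.$$

(c) *$|B_i|\le Cb_0^\alpha+o(k^{-1/2})$. In a fixed $C^2$ model, $B_i=b_0^2(D(X_i)+o(1))+O(b_0\sqrt{\ln n/k})$.*

*In particular, $w_{ij}\le C/k$, $\sum_{i\in I}w_{ij}\le C$ and $c/k\le v\le C(b_0^{2\alpha}+1/k)$.*

**Lemma 7.2.**

(a) *$\psi$ is the characteristic function of a centered law with variance $v$, and $\psi(t)=1-(1+o(1))vt^2/2$ uniformly for bounded $t$.*

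(b) *$\mathbb E_n|\zeta(t)|^2\le C/n$ for all $t$. Hence $\|\zeta\|_T$ and $\int|\varphi\zeta|$ are $o_P(n^{-2/5})$.*

(c) *$\bar e=-\beta+o_P(n^{-2/5})$ and $s^2=\sigma^2+v+o_P(n^{-2/5})$.*

**Lemma 7.3.** *For $q=\kappa$ and $q=\kappa^2$,*
$$\int_{|t|>T}q(b_1t)\Big(|\hat\varphi(t)|^2-\frac1N\Big)dt=o_P\Big(\frac1{nb_1}\Big).$$

**Lemma 7.4.** *If $d<6\alpha$, then $\hat\sigma^2=\sigma^2+o_P(n^{-2/5})$.*

**Lemma 7.5.** *If $p,p',u,u',z\ge0$ and $p+\gamma u^2\le p'+\gamma u'^2$, then*
$$p+(u+z)^2\le\gamma\{p'+(u'+z)^2\}.$$

**Lemma 7.6.** *Let $d>3\alpha$. Fix $\theta,\epsilon>0$ and $\sigma_0^2\in(1/2,1]$, and put $t_n=\theta n^{-2/5}$. Let $P_0$ have uniform design, $N(0,\sigma_0^2)$ errors and a regression function $m_0$, possibly depending on $n$, with $\|m_0\|_\alpha\le L-\epsilon$.*

*For large $n$ there is a random $C^\infty$ function $m_\omega$, with $\|m_\omega\|_\alpha\le\epsilon$, such that the models $P_\omega\in\mathcal P$ with uniform design, regression function $m_0+m_\omega$ and $N(0,\sigma_0^2-t_n)$ errors satisfy the following.*

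(a) *Let $(\beta_0,v_0)$ and $(\beta_\omega,v_\omega)$ be the values of $(\beta,v)$ in the two models. Under the joint law of $\omega$ and the covariates,*
$$\beta_\omega=\beta_0+o_P(n^{-2/5}),\qquad v_\omega=(1+o_P(1))(v_0+t_n).$$

(b) *If $d\ge6\alpha$, then $P_0(E_n)\to0$ implies $\mathbb E_\omega P_\omega(E_n)\to0$, for any events $E_n$ determined by the sample.*

**Lemma 7.7.** *Let $d\ge\max(3,6\alpha)$ and $\ell=n^{-3/(5d)}$. Fix $x_0,y>0$ and $\epsilon\in(0,1)$. There are a bounded continuous function $\Pi$ on $(0,\infty)$ and smooth functions $m_0=m_{0,n}$, with $\|m_0\|_\alpha\to0$, such that*
$$\Pi(x_0)=0,\qquad\Pi\ge(1-\epsilon)y\ \text{ on }[(1+\epsilon)x_0,\infty),\qquad\lim_{x\to\infty}\Pi(x)=y,$$
*and such that, for uniform design, standard normal errors, regression function $m_0$ and $x=b_0/\ell$,*
$$n^{2/5}\beta=\Pi(x)+o_P(1),\qquad n^{2/5}v=(1+o_P(1))R(K_0)x^{-d}+o_P(1).$$

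The proofs of the lemmas are in Appendix A.

### Proof of Theorem 4.1

The Fourier transform of the estimator is $\kappa(b_1t)e^{-\mathrm ity}\hat\varphi(t)$. Here $y=\beta=o(1)$ for $\hat f_n$, and $y=\beta+\bar e=o_P(n^{-2/5})$ for $\hat f_n^\circ$. By Parseval's identity, the loss is the sum of an integral over $|t|\le T$ and one over $|t|>T$.

By Lemma 7.2(b), the square root of the first part is
$$\big\|\varphi(t)\{\kappa(b_1t)\psi(t)-e^{\mathrm ity}\}\big\|_T+o_P(n^{-2/5}).$$
The product $\kappa(b_1t)\psi(t)$ is the characteristic function of a centered law with variance $x=\mu b_1^2+v=o(1)$. By Lemma 7.2(a), it equals $1-(1+r(t))xt^2/2$, where $|r|\le2$ and $r\to0$ uniformly on bounded sets. Thus
$$\kappa(b_1t)\psi(t)-e^{\mathrm ity}=-\tfrac12xt^2-\mathrm ity+O\big(xt^2|r(t)|+y^2t^2\big).$$
The function $t^4|\varphi(t)|^2$ has the integrable envelope $L^2(1+|t|)^{-2}$, so the remainder contributes $o(x+|y|)$ to the norm. One main term is real and the other imaginary. The squared norm is therefore
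$$(1+o(1))\{R(f'')x^2/4+R(f')y^2\}.$$

In the second part, deleting $\varphi$ changes the square root by $o(n^{-2/5})$, by (7.2). Lemma 7.3 and (7.2) give
$$\frac1{2\pi}\int_{|t|>T}\kappa(b_1t)^2|\hat\varphi(t)|^2dt=(1+o_P(1))\frac{R(K_1)}{Nb_1}+o(n^{-4/5}).$$
The theorem follows from (7.3). ∎

### Proof of Theorem 4.2

Fourier inversion gives
$$2\pi\,\mathrm{CV}(b)=\int\kappa(b_1t)^2|\hat\varphi|^2dt-2\int\kappa(b_1t)\big(|\hat\varphi|^2-N^{-1}\big)dt .$$
Put $G(b_0)=\|\hat\varphi\|_T^2$. The frequencies $|t|\le T$ contribute
$$-G(b_0)+\|(1-\kappa(b_1\cdot))\hat\varphi\|_T^2+O(T/n)$$
to $\mathrm{CV}(b)$. By Lemma 7.2 and dominated convergence, the last norm is $(1+o(1))\mu b_1^2R(f'')^{1/2}/2+o_P(n^{-2/5})$. Applying Lemma 7.3 to the other frequencies, we obtain
$$\mathrm{CV}(b)=-G(b_0)+(1+o_P(1))\,a(b_1). \tag{7.4}$$

Comparing $\hat b^{cv}$ with $(\hat b_0^{cv},h_n)$ gives $\hat b_1^{cv}/h_n\to1$ in probability. Comparing it with every $(b_0,h_n)$ gives
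$$G(\hat b_0^{cv})\ge\max_{\mathcal B_n}G-O_P(n^{-4/5}). \tag{7.5}$$
Since $0\le1-|\psi(t)|^2\le vt^2$, Lemma 7.2 and (7.2) also give
$$G(b_0)=R(f)-(1+o(1))R(f')v(b_0)+o_P(n^{-2/5}).$$
Hence $v(\hat b_0^{cv})=(1+o_P(1))v_*+o_P(n^{-2/5})$. The formula for $\Lambda^\circ$ now follows from Theorem 4.1 and (4.1).

If $d<3\alpha$, take $b_0\asymp n^{-3/(5d)}\ln n$ in Lemma 7.1. This shows that $\tau_n=o_P(1)$, so the price is $1$.

If $d>3\alpha$, apply Lemma 7.6(a) with $m_0=0$. Then $\min v_0=o_P(n^{-2/5})$, and by the choice of $\theta$ we can make $\tau_n$ converge under $P_\omega$ to any given $\tau>0$. The price is thus at least $\Gamma(1,\tau)$ for every $\tau>0$. ∎

### Proof of Theorem 4.3

Lemma 7.1 and the law of large numbers give
$$v=(1+o_P(1))(Vb_0^4+U/k),\qquad\beta=b_0^2(\bar D+o_P(1))+O\big(b_0\sqrt{\ln n/k}\big). \tag{7.6}$$
As $V>0$, we may assume that $v\ge cn^{-4/5}$ and $\max_{i\in I}\mathbb E_n\Delta_i^4\le Cv^2$.

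We need a finer expansion of $G$. Let $f_T(x)=(2\pi)^{-1}\int_{-T}^T\varphi(t)e^{-\mathrm itx}dt$. Then $|f_T'|\le C$, $|f_T''|\le C\ln n$ and $\mathbb Ef_T'(\varepsilon)=0$. Expanding the square,
$$G(b_0)=2\operatorname{ave}f_T(\varepsilon_i-\Delta_i)-\|\varphi\|_T^2+\|\hat\varphi-\varphi\|_T^2 .$$
The last term is $O(v^2)+o_P(n^{-4/5})=o_P(v)$. Write
$$f_T(\varepsilon_i-\Delta_i)-f_T(\varepsilon_i)=-\Delta_if_T'(\varepsilon_i)+r_i,\qquad|r_i|\le C\Delta_i^2\ln n .$$
The average of the left side has conditional mean
$$\frac1{2\pi}\int_{-T}^T|\varphi|^2(\psi-1)=-\tfrac12(1+o(1))R(f')v.$$

For $i\ne j$ we have
$$\mathbb E_n[\Delta_i\Delta_jf_T'(\varepsilon_i)f_T'(\varepsilon_j)]=w_{ij}w_{ji}\{\mathbb E\,\varepsilon f_T'(\varepsilon)\}^2.$$
Hence $\operatorname{Var}_n(\operatorname{ave}\Delta_if_T'(\varepsilon_i))\le Cv/n\le Cv^2n^{-1/5}$. The variables $r_i$ and $r_j$ are conditionally independent when $|X_i-X_j|_\infty>b_0$. Hence $\operatorname{Var}_n(\operatorname{ave}r_i)\le C(k/n)v^2\ln^2n$. By (7.1),
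$$G(b_0)=G_0-(1+o_P(1))R(f')v(b_0),$$
where $G_0$ does not depend on $b$. With (7.5), this gives $v(\hat b_0^{cv})/v_*\to1$. The formula for $\hat b_0^{cv}$ follows from (7.6).

At this bandwidth, $\beta=(\hat b_0^{cv})^2(\bar D+o_P(1))$, and Theorem 4.1 gives the order of the loss. For $b_0\asymp(\ln n/n)^{1/(d+2)}$, (7.6) gives $|\beta|+v=O_P((\ln n/n)^{2/(d+2)})$. Therefore
$$\inf A=O_P\big(n^{-4/5}+(\ln n/n)^{4/(d+2)}\big),$$
and the ratio diverges for $d\ge2$. For $d=1$ we have $\inf A\sim a(h_n)$, whereas
$$A(\hat b^{cv})\sim a(h_n)+R(f')\bar D^2\{U/(4Vn)\}^{4/5}.$$
This proves part 1.

For part 2, $\tau_n$ is asymptotic to a positive constant times $n^{2/5-4/(d+4)}$. The function $\Gamma(1,\tau)$ exceeds $1$ on $(0,\infty)$ and tends to $1$ at both ends. Apply Theorem 4.2. ∎

### Proof of Theorem 4.4

*Upper bounds.* By Lemma 7.2(a,b), $\hat R_1=R(f')+o_P(1)$ and $\hat R_2=R(f'')+o_P(1)$. If $d<6\alpha$, Lemmas 7.2(c) and 7.4 and (7.3) give $\hat A(b;1,\hat\sigma^2)=(1+o_P(1))A(b)$. The same argument applies to $A^\circ$. This proves part 1.

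For part 2, write $A(b)=p(b)+(u(b)+z)^2$, where
$$p=R(f')\beta^2+\frac{R(K_1)}{Nb_1},\qquad u=\tfrac12R(f'')^{1/2}(\mu b_1^2+v-v_*),\qquad z=\tfrac12R(f'')^{1/2}v_* .$$
All three are nonnegative, and $p+u^2\ge a(b_1)$. By Lemma 7.2(c), the criterion equals $(1+o_P(1))(p+\gamma u^2)$. Its minimizer therefore satisfies
$$p(\hat b)+\gamma u(\hat b)^2\le \xi^2\{p(b)+\gamma u(b)^2\}\quad\text{for all }b,$$
with $1\le\xi=1+o_P(1)$. Lemma 7.5, with $p'=\xi^2p(b)$ and $u'=\xi u(b)$, gives $A(\hat b)\le\gamma\xi^2\inf A$. Now apply Theorem 4.1.

The upper bound in part 3 follows from Theorem 4.2.

*Reduction to testing.* Let $d\ge6\alpha$, and take $P_0$ and $P_\omega$ as in Lemma 7.6. Suppose that deterministic sets $\mathcal S_n\subset\mathcal H_n$ satisfy, with probability tending to one,
$$\Lambda>\rho\ \text{ on }\mathcal S_n\ \text{ under }P_0,\qquad\Lambda>\rho\ \text{ outside }\mathcal S_n\ \text{ under }P_\omega, \tag{7.7}$$
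where $\omega$ is random. If $P_0(\Lambda(\hat b)>\rho)\to0$, then $P_0(\hat b\in\mathcal S_n)\to0$. Lemma 7.6(b) transfers this to the mixture. Thus
$$P_0(\Lambda(\hat b)>\rho)\to0\quad\Longrightarrow\quad\mathbb E_\omega P_\omega(\Lambda(\hat b)>\rho)\to1, \tag{7.8}$$
and every rule has price at least $\rho$. The same holds for $\Lambda^\circ$. Theorem 4.1 applies under the mixture because it is uniform over $\mathcal P$.

*Lower bound in part 3.* Let $1<\rho<\rho'<\rho_*$. For $\lambda\le x$,
$$\frac{F(\lambda,\tau)}{F(x,\tau)}=\frac{F(\lambda,0)+2\lambda^2\tau+\tau^2}{F(x,0)+2x^2\tau+\tau^2}\le\max\Big\{1,\frac{F(\lambda,0)}{F(x,0)}\Big\}\le\Gamma(\lambda,0). \tag{7.9}$$
Let $\lambda_0$ be the smallest $\lambda$ with $\Gamma(\lambda,0)\le\rho'$. Since $\rho'<\rho_*$, some $\tau>0$ has $\Gamma(\lambda_0,\tau)>\rho'$. By (7.9), $\lambda_0$ exceeds the minimizer of $F(\cdot,\tau)$. Using convexity, we obtain
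$$\Gamma(\lambda,0)>\rho'\ \text{ for }\lambda<\lambda_0,\qquad\Gamma(\lambda,\tau)>\rho'\ \text{ for }\lambda\ge\lambda_0 .$$

Take any $P_0$ as in Lemma 7.6 with $\min v_0=o_P(n^{-2/5})$, for example $m_0=0$. Under both $P_0$ and $P_\omega$, we have $h_n\sim h_0n^{-1/5}$ with the same constant $h_0$. Choose $\theta=\tau\mu h_0^2$. Then $\tau_n\to0$ under $P_0$ and $\tau_n\to\tau$ under $P_\omega$. By Theorem 4.1 and (4.1), (7.7) holds for $\Lambda^\circ$ with $\mathcal S_n=\{b:b_1<\lambda_0h_0n^{-1/5}\}$.

When $m_0=0$, we have $\beta=o_P(n^{-2/5})$ in both models. So the lower bound $\rho_*$ also holds for $\hat f_n$ whenever $d\ge6\alpha$.

*Lower bound in part 2.* Let $\rho<\gamma$ and $\sigma_0=1$. Let $r_1$ and $r_2$ be the values of $R(f')^{1/2}$ and $R(f'')^{1/2}/2$ for the standard normal density. For a large constant $S$, define $x_0$, $y$ and $\theta$ by
$$r_2R(K_0)x_0^{-d}=S,\qquad r_1^2y^2=\gamma S^2,\qquad r_2\theta=\gamma S .$$
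Take $m_0$ from Lemma 7.7 and $P_\omega$ from Lemma 7.6. Write $b=(x\ell,\lambda n^{-1/5})$ and
$$\Phi_\vartheta(x,\lambda)=r_1^2\Pi(x)^2+r_2^2\big(\mu\lambda^2+R(K_0)x^{-d}+\vartheta\big)^2+\frac{R(K_1)}{(1-2\delta)^d\lambda}.$$
Then $n^{4/5}\mathrm{ISE}(b)=(1+o_P(1))\Phi_\vartheta(x,\lambda)$, with $\vartheta=0$ under $P_0$ and $\vartheta=\theta$ under $P_\omega$. Every fixed $x>0$ is a limit of points of $\mathcal B_n/\ell$.

Under $P_0$, the pair $(x_0,1)$ gives $\Phi_0=S^2+O(S)$. Every pair with $x\ge(1+\epsilon)x_0$ gives $\Phi_0\ge(1-\epsilon)^2\gamma S^2$.

Under $P_\omega$, the pair $(x,1)$ with $x$ large enough gives
$$\Phi_\theta=(\gamma+\gamma^2)S^2+O(S)=\gamma^3S^2+O(S).$$
Every pair with $x<(1+\epsilon)x_0$ gives
$$\Phi_\theta\ge\{(1+\epsilon)^{-d}+\gamma\}^2S^2\ge(1+\epsilon)^{-2d}\gamma^4S^2.$$

For $\epsilon$ small and $S$ large, (7.7) therefore holds with $\mathcal S_n=\{b:b_0\ge(1+\epsilon)x_0\ell\}$. ∎

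### Proof of Theorem 4.5

We may assume $\rho>1$. Let $\mathcal M_0$ be the set of pairs $(m,\sigma^2)$ with $m\in C^\infty$, $\|m\|_\alpha<L$ and $1/2<\sigma^2<1$. Let $\mathcal M$ be its closure for the norm $\|m\|_\alpha+|\sigma^2|$. With uniform design and normal errors, each point of $\mathcal M$ defines a model in $\mathcal P$.

Put $p_n=P(\Lambda^\circ(\hat b)>\rho)$. For a given sample, the likelihood, $\mathrm{ISE}^\circ(\hat b)$ and $\inf\mathrm{ISE}^\circ$ are continuous on $\mathcal M$. By Fatou's lemma, $p_n$ is lower semicontinuous.

Suppose that $p_n\to0$ at every point. The closed sets $\{p_n\le1/2\text{ for all }n\ge n_0\}$ then cover $\mathcal M$. By Baire's theorem, one of them contains a ball centered at some $(m_0,\sigma_0^2)\in\mathcal M_0$.

Since $m_0$ is smooth and $d\le5$, Lemma 7.1 with smoothness $2$ gives $\min v_0=o_P(n^{-2/5})$. The proof of part 3 of Theorem 4.4 thus applies at this point. For $\epsilon$ small in Lemma 7.6 and $n$ large, all the $P_\omega$ lie in the ball. This contradicts (7.8) for $\Lambda^\circ$. ∎

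## Appendix A: Proof of the intermediate results

### Proof of Lemma 7.1

The claim on $N$ follows from Chebyshev's inequality. Given $X_i$, consider the sums over $j\ne i$ of $K_0((X_j-X_i)/b_0)$, of its square, and of $\mathbf 1(|X_j-X_i|_\infty\le b_0)$. Their terms are independent and bounded, with total variance $O(k)$. By Bernstein's inequality, each sum is within $C\sqrt{k\ln n}=o(k)$ of its mean, except with probability $O(n^{-3})$. A union bound over $i$ and $b_0$ gives (a) and (b). These two parts do not involve $m$.

In the same way, the numerator of $B_i$ is within $Cb_0^{\min(\alpha,1)}\sqrt{k\ln n}$ of
$$(n-1)b_0^d\int K_0(z)\{m(X_i+b_0z)-m(X_i)\}g(X_i+b_0z)\,dz .$$
By the symmetry of $K_0$, the integral is $O(b_0^\alpha)$. In a fixed $C^2$ model it is $b_0^2g(X_i)(D(X_i)+o(1))$. Since $b_0\le n^{-\eta/d}$, (c) follows. ∎

### Proof of Lemma 7.2

(a) The mean and variance follow from the definitions of $\beta$ and $v$. Moreover,
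$$\mathbb E_n\Big|\sum_jw_{ij}\varepsilon_j\Big|^3\le C\Big(\sum_jw_{ij}^2\Big)^{3/2},\qquad \max_{i\in I}|B_i|=o(1).$$
Hence $\operatorname{ave}\mathbb E_n|\Delta_i|^3=o(v)$, and Taylor's formula gives the expansion.

(b) Fix $i\ne j$ in $I$. Let $a_l$ and $c_l$ be the coefficients of $\varepsilon_l$ in $\hat\varepsilon_i$ and $\hat\varepsilon_j$. The conditional covariance of $e^{\mathrm it\hat\varepsilon_i}$ and $e^{\mathrm it\hat\varepsilon_j}$ has modulus
$$\Big|\prod_l\varphi(ta_l-tc_l)-\prod_l\varphi(ta_l)\varphi(-tc_l)\Big| .$$
The Cauchy–Schwarz inequality gives $|\varphi(x+y)-\varphi(x)\varphi(y)|\le\sigma^2|xy|$. In both products, the factors with $l=i$ and $l=j$ have modulus at most $L(1+|t|)^{-3}$, because $a_i=c_j=1$ and $a_j,c_i\le0$.

Replace the factors one at a time. Each resulting term retains one of these small factors, so the covariance has modulus at most
$$C\sum_l|a_lc_l|=C\Big(w_{ij}+w_{ji}+\sum_lw_{il}w_{jl}\Big).$$
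The sum over $i,j\in I$ is $O(n)$ by Lemma 7.1. This proves the variance bound. The two consequences follow from (7.1), since $T/n=n^{-9/11}$ and $\int|\varphi|\le C$.

(c) We have $(\varepsilon_i-\Delta_i)_{i\in I}=M\varepsilon-(B_i-\beta)_{i\in I}$, where $\varepsilon$ is the vector of errors. The matrix $M$ has bounded absolute row and column sums, and hence bounded operator norm. The averages of $\varepsilon_i-\Delta_i$ and of its square have conditional means $0$ and $\sigma^2+v$. Their conditional variances are $O(1/n)$, because
$$\operatorname{Var}_n(\varepsilon^\top M^\top M\varepsilon)\le C\operatorname{tr}\{(M^\top M)^2\}\le Cn$$
and the linear terms of the sums have bounded coefficients. Apply (7.1). ∎

### Proof of Lemma 7.3

Put
$$Q(t)=N|\hat\varphi(t)|^2-1=\frac1N\sum_{i\ne j\in I}e^{\mathrm it(\hat\varepsilon_i-\hat\varepsilon_j)}.$$
Let $u\ge T$ and $t,t'\in[u,2u]$. Expand $\mathbb E_nQ(t)Q(t')$ as a sum over $(i,j,i',j')$. Up to $N^{-2}$ and a phase, each term is a product of values of $\varphi$, one for each error.

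If an index occurs exactly once, the coefficient of its error has modulus at least $u(1-C/k)\ge u/2$. It thus contributes a factor at most $Cu^{-3}$. Quadruples with four distinct indices have four such factors, and those with three distinct indices have two. In the remaining case $\{i,j\}=\{i',j'\}$, and the coefficient of $\varepsilon_i$ is $(t\pm t')(1+w_{ji})$. Therefore
$$|\mathbb E_nQ(t)Q(t')|\le C\{n^2u^{-12}+nu^{-6}+(1+|t-t'|)^{-3}\}.$$
Since $n\le u^{11/2}$, we get $\mathbb E_n(\int_u^xQ)^2\le Cu^{3/2}$ for $x\in[u,2u]$.

Divide each block $[u,2u]$, where $u=2^lT$ and $l\ge0$, into $M=\lceil\ln n\rceil$ equal parts. By Chebyshev's inequality, $|\int_u^xQ|\le u/M$ at all division points, in all blocks and for all $b_0\in\mathcal B_n$, except with probability $O(T^{-1/2}\ln^5n)$. As $Q\ge-1$, the bound $2u/M$ then holds for every $x\in[u,2u]$. Summing over blocks gives
$$\Big|\int_T^xQ\Big|\le\frac{4x}M\qquad\text{for all }x\ge T .$$
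Integration by parts now yields, simultaneously for all $b_1>0$,
$$\Big|\int_T^\infty q(b_1t)Q(t)\,dt\Big|\le\frac4{Mb_1}\int_0^\infty x|q'(x)|\,dx\le\frac C{Mb_1}.$$
Both $q$ and $Q$ are even, which completes the proof. ∎

### Proof of Lemma 7.4

The difference $\hat\sigma^2-\sigma^2$ is a ratio of two U-statistics. The denominator has kernel $\chi(X_1)\chi(X_2)W_h(X_1-X_2)$. The numerator has this kernel multiplied by $(Y_1-Y_2)^2/2-\sigma^2$. By Hoeffding's variance formula, both have variance
$$O(n^{-1}+n^{-2}h^{-d})=o(n^{-4/5}).$$

Put $q=\chi g$. The mean of the denominator is $R(q)+o(1)$, which is bounded away from zero. The mean of the numerator is
$$\langle m^2q,W_h*q\rangle-\langle mq,W_h*(mq)\rangle.$$
Let $\mathcal Du=u-h^{-d}K_0(\cdot/h)*u$. Then $\langle u_1,W_h*u_2\rangle=\langle u_1,u_2\rangle-\langle\mathcal Du_1,\mathcal Du_2\rangle$. The mean of the numerator thus equals
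$$R(\mathcal D(mq))-\langle\mathcal D(m^2q),\mathcal Dq\rangle=O(h^{2\alpha}).$$
This is $o(n^{-2/5})$ when $d<6\alpha$. ∎

### Proof of Lemma 7.5

If $u\le u'$, then
$$p-p'\le\gamma(u'^2-u^2)\le\gamma\{(u'+z)^2-(u+z)^2\},$$
which implies the claim.

If $u>u'$, then $\gamma(u-u')^2\le\gamma(u^2-u'^2)\le p'-p$. Since $\gamma^{-1}+\gamma^{-2}=1$, the Cauchy–Schwarz inequality gives
$$(u+z)^2\le\gamma(u'+z)^2+\gamma^2(u-u')^2\le\gamma(u'+z)^2+\gamma(p'-p).$$
Add $p$ to both sides. ∎

### Proof of Lemma 7.6

Write $t=t_n$. Take a $C^\infty$ function $\phi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\phi(x-z)^2=1$. For independent symmetric signs $\omega_z$, put
$$m_\omega(x)=\sqrt t\sum_z\omega_z\phi(Jx-z),\qquad J=\lceil\epsilon'n^{1/(5\alpha)}\rceil .$$
Then $\|m_\omega\|_\alpha\le C\sqrt tJ^\alpha\le\epsilon$ if $\epsilon'$ is small and $n$ is large. For every $x$,
$$\mathbb E_\omega m_\omega(x)=0,\qquad\mathbb E_\omega m_\omega(x)^2=t,\qquad|m_\omega(x)|\le C\sqrt t. \tag{A.1}$$
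Values at points more than $2/J$ apart in sup-distance are independent.

(a) Since $d>3\alpha$, with probability tending to one each $X_i$ has at most $C(\ln n+nJ^{-d})\le Cn^{2/5-c}$ covariates within distance $2/J$. Condition on such a design, satisfying also Lemma 7.1(a,b). The covariance matrix of $(m_\omega(X_i))_i$ then has operator norm at most $Cn^{-c}$.

Let $B_i^0$ be the value of $B_i$ under $P_0$. Under $P_\omega$,
$$B_i=B_i^0-m_\omega(X_i)+\sum_jw_{ij}m_\omega(X_j).$$
Taking expectations over $\omega$, we have three bounds.

- The last sum has second moment at most $Cn^{-c}/k\le Cn^{-c}v_0$.
- The quantities $\beta_\omega-\beta_0$ and $\operatorname{ave}(B_i^0-\beta_0)m_\omega(X_i)$ are linear forms in the $m_\omega(X_j)$ with coefficients $O(1/n)$. Their second moments are $O(1/n)$.
- The average of $m_\omega(X_i)^2$ has mean $t$ and variance $O(t^2n^{-3/5})$.

As in (7.1), these bounds give
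$$\operatorname{ave}(B_i-\beta_\omega)^2=\operatorname{ave}(B_i^0-\beta_0)^2+t+o_P(v_0+t).$$
The error variance changes by a factor $1+o(1)$, so (a) follows.

(b) Subtract $m_0$ and rescale, so that $m_0=0$ and $\sigma_0=1$. Let $q_u$ be the $N(u,1-t)$ density and $q$ the $N(0,1)$ density. For $|u|,|u'|\le C\sqrt t$,
$$\int\frac{q_uq_{u'}}{q}=\frac1{\sqrt{1-t^2}}\exp\Big\{\frac{2uu'-t(u^2+u'^2)}{2(1-t^2)}\Big\}=1+uu'+\tfrac12(u^2-t)(u'^2-t)+O(t^3).$$
Let $\mathcal L$ be the likelihood ratio of the mixture with respect to $P_0$, for the whole sample. Let $\omega'$ be an independent copy of $\omega$. Since $nt^3\to0$,
$$\mathbb E_0\mathcal L^2\le(1+o(1))\,\mathbb E_{\omega,\omega'}\exp\Big(n\int\big\{m_\omega m_{\omega'}+\tfrac12(m_\omega^2-t)(m_{\omega'}^2-t)\big\}\Big).$$

Split the integral over the $J^d$ cubes of side $1/J$. By (A.1), each cube contributes to the exponent a centered variable bounded by $CntJ^{-d}$. This variable depends only on the signs at the vertices of the cube. The cubes thus fall into $2^d$ parity classes, within each of which the contributions are independent. Hölder's inequality and Hoeffding's lemma give
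$$\mathbb E_0\mathcal L^2\le(1+o(1))\exp(Cn^2t^2J^{-d}).$$
This is bounded when $d\ge6\alpha$. Finally, $\mathbb E_\omega P_\omega(E_n)\le\{P_0(E_n)\,\mathbb E_0\mathcal L^2\}^{1/2}$. ∎

### Proof of Lemma 7.7

Let $H(u)=\int_{z_1>u}K_0(z)\,dz$. This function is continuous and nonincreasing, with $H(0)=1/2$. Let $u_0>0$ be its first zero.

Choose a smooth probability density $p_1$ with compact support in $(u_0x_0,(1+\epsilon)u_0x_0)$, and put $\Pi_1(x)=\int p_1(u)H(u/x)\,du$. Then $\Pi_1$ is nondecreasing, vanishes at $x_0$, is positive at $(1+\epsilon)x_0$, and tends to $1/2$.

Choose $x'\ge(1+\epsilon)x_0$ with $\Pi_1(x')\ge(1-\epsilon)/2$. Let $p_2$ be a smooth probability density with compact support in $(u_0x',\infty)$, and define $\Pi_2$ in the same way. Then $\Pi_2\le\Pi_1$, $\Pi_2=0$ on $(0,x']$, and $\Pi_2\to1/2$. Set
$$p=2yp_1+\frac{y\,(p_1-p_2)}{\Pi_1((1+\epsilon)x_0)},\qquad\Pi(x)=\int p(u)H(u/x)\,du .$$
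We have $\Pi(x_0)=0$, $\Pi\ge y$ on $[(1+\epsilon)x_0,x']$, $\Pi\ge(1-\epsilon)y$ on $[x',\infty)$, and $\Pi\to y$.

For $z\in[0,1]^d$, define
$$m_0(z)=(1-2\delta)\,n^{-2/5}\ell^{-1}p\big((\delta-z_1)/\ell\big).$$
This function vanishes on $\mathcal X_0$. Its Hölder norm is $O(n^{-2/5}\ell^{-1-\alpha})$, which tends to zero because $3(1+\alpha)\le3+d/2<2d$. Also $\int|m_0|=O(n^{-2/5})$ and $\int m_0^2=O(n^{-3/5})$.

By Jensen's inequality and Lemma 7.1,
$$\operatorname{ave}B_i^2\le Cn^{-1}\sum_jm_0(X_j)^2=o_P(n^{-2/5}).$$
With Lemma 7.1(b), this gives the formula for $v$.

Next, $\beta=N^{-1}\sum_jm_0(X_j)\sum_{i\in I}w_{ij}$. By Lemma 7.1(b) and Bernstein's inequality, the inner sum equals $\Psi(X_j)+o_P(1)$, uniformly in $j$ and $b_0$, where
$$\Psi(z)=\int_{\mathcal X_0}b_0^{-d}K_0((z-z')/b_0)\,dz'\in[0,1].$$
The average $n^{-1}\sum_jm_0(X_j)\Psi(X_j)$ has variance $O(n^{-8/5})$. Integrating first over $z_2,\dots,z_d$, we find that for large $n$ its mean is
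$$(1-2\delta)^{d}\,n^{-2/5}\int p(u)H(u\ell/b_0)\,du=(1-2\delta)^dn^{-2/5}\,\Pi(b_0/\ell).$$
Since $N/n\to(1-2\delta)^d$, Chebyshev's inequality and a union bound over $\mathcal B_n$ give the formula for $\beta$. ∎
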